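# Exact Minimax Error of Nyström-Based Kernel Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Nyström approximation $\widetilde K$ of a Gram matrix $K$ can be turned into a predictor in several ways. Li, Liu and Zhang bounded the distance from one such predictor to the exact solution by $O(\epsilon^{1/2})$ for ridge regression and $O(\epsilon^{1/4})$ for support vector machines, where $\epsilon=\|K-\widetilde K\|_2$. We determine, constant included, how far such bounds can be improved by any approach. We allow randomization, unlimited computation, and $t\ge0$ additional products of $K$ with vectors. If the exact dual coefficients have norm at most $r$, the minimax error is $r\sqrt{\epsilon/(4U_tU_{t+1})}$. Here $U_k$ is the Chebyshev polynomial of the second kind, evaluated at $1$ for the hinge loss and at $1+2n\lambda/\epsilon$ for the squared loss. We attain this value, for every convex loss, by an approach that trains only linear machines on the Nyström features. The two existing approaches both miss it by unbounded factors.

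## I. Introduction

Kernel machines fit nonlinear models by convex optimization, at the price of an $n\times n$ Gram matrix $K$. The Nyström method replaces $K$ by a low-rank matrix $\widetilde K$ built from landmarks. The Gram matrix substitution approach (GSA) [1] computes coefficients from $\widetilde K$ and attaches them to the original data. The low-rank linearization approach (LLA) [2] trains a linear machine on a factor of $\widetilde K$.

Li, Liu and Zhang [3] showed that LLA uses the same coefficients as GSA but attaches them to the projected data. With $\epsilon=\|K-\widetilde K\|_2$, they bounded its distance to the exact solution $f^*$ by $O(\epsilon^{1/2})$ for kernel ridge regression (KRR) and by $O(\epsilon^{1/4})$ for the kernel support vector machine (KSVM). They also conjectured that GSA can be more accurate. Their comparison raises a broader question: how accurate is the best possible approach?

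Some better upper bounds are known. Cortes et al. [4] bound the prediction error of GSA for KRR linearly in $\epsilon$. The closest work is that of Lacotte and Pilanci [5]. In our notation, they obtain error $O(\sqrt\epsilon)$ for nonsmooth Lipschitz losses. For smooth losses, their iterative method has relative error at most $(\epsilon/2\mu)^{(t+1)/2}$ after $t$ products with $K$, provided $\epsilon\le\mu/2$, where $\mu=n\lambda$ for KRR. Their lower bounds concern oblivious embeddings. The kernel lower bounds of [6], [7] concern the rank of the approximation or the number of entries read.

Exact constants are known in neighboring problems. Nemirovsky [8] proved the optimality of Chebyshev methods for linear equations, and Simchowitz [9] gave randomized lower bounds up to constants. Exactly optimal methods for black-box composite minimization appear in [10], [11]. Black-box lower bounds let an adversary choose the objective, so they do not apply when the loss and $\widetilde K$ are known. Indeed, OptISTA [10], applied to the dual of KSVM, guarantees a squared error asymptotically eight times the value found below.

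In this paper we show that the best worst-case error, over instances whose dual coefficients have norm at most $r$, is

$$
\frac{r\sqrt\epsilon}{2\sqrt{U_t(\omega)\,U_{t+1}(\omega)}},\qquad \omega=1+\frac{2\mu}{\epsilon}, \tag{1}
$$

with $\mu=0$ for KSVM. The setting of [3] is $t=0$. Our contributions are the following.

- We prove that no approach, even a randomized one, improves on (1) for KRR or KSVM. This holds for the standard Nyström method with landmarks taken from the training data.
- We give a deterministic approach that attains (1) for every convex loss and every $\epsilon$. For $t=0$ it is an explicit mixture of LLA and GSA after a diagonal shift.
- For KSVM we also give bounds in terms of $n,\lambda,\epsilon$ alone, which match up to one product.

Section II fixes the setting. Section III presents the approach and the lower bounds, and Section IV compares LLA and GSA with the optimum. Section V concludes, and the longer proofs are in the appendices.

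## II. Background

### A. Notation

The mapped training data form a tuple $X=(x_1,\dots,x_n)$ in a real Hilbert space $\mathcal H$. We write $X\alpha=\sum_i\alpha_ix_i$, $X^Tf=(\langle x_i,f\rangle)_i$ and $K=X^TX$. For $M\succeq0$, let $\|v\|_M^2=v^TMv$. Coordinate vectors are $e_j$, and $\mathbf 1$ is the all-ones vector.

### B. Kernel Machines

Let $\mathcal L$ be a real-valued loss, convex in its first argument. We study

$$
f^*=\arg\min_{f\in\mathcal H}\;F(X^Tf)+\tfrac12\|f\|^2,\qquad F(z)=C\sum_{i=1}^n\mathcal L(z_i,y_i). \tag{2}
$$

With $C=1/(2n\lambda)$, this is the machine of [3] with regularizer $\lambda\|f\|^2$. A *dual vector* is a solution of

$$
-\alpha^*\in\partial F(K\alpha^*). \tag{3}
$$

By the optimality condition for (2), a dual vector exists, and each one satisfies $f^*=X\alpha^*$.

Throughout, $\mu\ge0$ is a constant such that

$$
\langle g-g',z-z'\rangle\ge\mu\|g-g'\|^2\qquad\text{for } g\in\partial F(z),\ g'\in\partial F(z'). \tag{4}
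$$

The value $\mu=0$ is always valid, and we use it for the hinge and absolute losses. If the loss has an $L$-Lipschitz derivative, $\mu=1/(CL)$ is valid. For the squared and squared hinge losses we use $\mu=1/(2C)=n\lambda$.

### C. Nyström-Based Approaches

As in [3], a Nyström method supplies an orthonormal tuple $B=(u_1,\dots,u_m)$. For the standard method, $B$ is a basis of the span of the landmarks. Put

$$
G=B^TX,\qquad \widetilde X=BG,\qquad \widetilde K=G^TG,\qquad E=K-\widetilde K\succeq0 .
$$

Since $\widetilde X$ is the orthogonal projection of $X$ onto $\mathrm{span}(B)$,

$$
\|\widetilde X\alpha+(X-\widetilde X)\beta\|^2=\|\alpha\|_{\widetilde K}^2+\|\beta\|_E^2. \tag{5}
$$

If $\hat\alpha$ is trained with $\widetilde K$ in place of $K$, then $f^{\rm LLA}=\widetilde X\hat\alpha$ and $f^{\rm GSA}=X\hat\alpha$. From now on, $\epsilon>0$ is a known upper bound on $\|E\|_2$.

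**Definition 1.** A *$t$-product approach* receives $\mathcal L,C,\epsilon,y$ and $G$. It requests at most $t$ products $Kq$, choosing the vectors $q$ adaptively. It then returns a pair $(w,\beta)$, which represents $\hat f=Bw+X\beta$. It may be randomized, and its computation is unrestricted.

**Definition 2.** An instance $(X,y,B)$, of any size, is *$(\epsilon,r)$-admissible* if $\|E\|_2\le\epsilon$ and it has a dual vector with $\|\alpha^*\|\le r$.

All approaches studied in [3] are $0$-product approaches.

### D. Chebyshev Polynomials

For $\omega\ge1$, let $U_{-1}=0$, $U_0=1$ and $U_{k+1}=2\omega U_k-U_{k-1}$. This sequence is strictly increasing, and $U_k=k+1$ when $\omega=1$. The recurrence gives

$$
c_k:=\tfrac12(U_{k+1}-U_{k-1})=\omega U_k-U_{k-1}=U_{k+1}-\omega U_k,\qquad U_k^2-U_{k-1}U_{k+1}=1. \tag{6}
$$

For a given $t$, we abbreviate

$$
\phi=\frac1{4U_tU_{t+1}},\qquad \chi=(U_{t+1}^2-U_t^2)\,\phi. \tag{7}
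$$

Unless stated otherwise, $\omega=1+2\mu/\epsilon$. Thus (1) equals $r\sqrt{\epsilon\phi}$.

## III. Proposed Approach and Lower Bounds

### A. Motivation and Modeling

Two points already show what the Nyström features cannot determine. Consider KSVM in $\mathbb R^2$ with $B=(e_1)$, both labels equal to $1$, and

$$
x_1=(\tfrac12,\sin\psi),\qquad x_2=(-\tfrac12,\cos\psi),\qquad \psi\in\{\tfrac{\pi}{12},\tfrac{5\pi}{12}\}.
$$

Both instances have the same $G$, and $\|E\|_2=1$. Let $r=8/\sqrt6$ and $C\ge r$. The vector $\alpha^*=r(\cos\psi,\sin\psi)$ gives both points margin $1$, so it is a dual vector. The two solutions are $f^*=r(\pm1/\sqrt8,\,1/2)$. Every $0$-product approach therefore has expected error at least $r/\sqrt8$ on one of them, which is the value of (1).

To match this, we use separate coefficients for $\widetilde X$ and $X-\widetilde X$, as (5) suggests. We call the result the *Chebyshev mixing approach* (CMA).

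> **Algorithm 1 (CMA).** Set $s_{-1}=s_0=0\in\mathbb R^n$. For $k=0,\dots,t$:
>
> 1. Set $\sigma_k=\frac\epsilon2\left(1-\frac{U_{k-1}}{U_k}\right)$ and $o_k=\frac1{U_k}\left[Es_k-\frac\epsilon2(s_k-s_{k-1})\right]$.
> 2. Find $\alpha_k$ with $-\alpha_k\in\partial F\big((\widetilde K+\sigma_kI)\alpha_k+o_k\big)$.
> 3. Set $s_{k+1}=s_{k-1}+2c_k\alpha_k$.
>
> Return $f^{\rm CMA}=\widetilde X\bar\alpha+(X-\widetilde X)\beta$, where
> $$\bar\alpha=\sum_{k=0}^t\frac{2c_kU_k}{U_tU_{t+1}}\,\alpha_k,\qquad \beta=\frac{s_t+s_{t+1}}{U_t+U_{t+1}}.$$

Only $Es_1,\dots,Es_t$ require $K$, so CMA is a $t$-product approach.

Step 2 trains a linear machine on $G$. Let $F_\sigma(z)=\min_{z'}\{F(z')+\|z-z'\|^2/(2\sigma)\}$, which is again a sum of scalar losses. Minimize $F_{\sigma_k}(G^Tw+o_k)+\frac12\|w\|^2$ over $w\in\mathbb R^m$, and put $\alpha_k=-\nabla F_{\sigma_k}(G^Tw+o_k)$. Then $w=G\alpha_k$, and Step 2 holds because $\nabla F_\sigma(z)\in\partial F(z-\sigma\nabla F_\sigma(z))$.

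CMA was derived as a Peaceman–Rachford iteration with varying steps, on a lifted problem of the kind used in [12]. Accelerating splitting methods by varying the steps is an established idea [13]–[15]. Diagonal shifts of Nyström approximations appear in [16]. Our analysis does not use results from these papers.

### B. Approximation Error of CMA

**Proposition 1.** *Let $F:\mathbb R^n\to\mathbb R$ be any convex function satisfying (4), and let $\|E\|_2\le\epsilon$. For every dual vector $\alpha^*$,*

$$
4U_tU_{t+1}\|\bar\alpha-\alpha^*\|_{\widetilde K}^2+(U_t+U_{t+1})^2\|\beta-\alpha^*\|_E^2\le\epsilon\|\alpha^*\|^2. \tag{8}
$$

*In particular, $\|f^{\rm CMA}-f^*\|\le\sqrt{\epsilon\phi}\,\|\alpha^*\|$.*

The general bound in [3] contains a machine-dependent term $\|K\|_2^{1/2}\|\hat\alpha-\alpha^*\|$. No such term is needed here.

### C. A Lower Bound for All Approaches

Lower bounds for linear equations usually hide a tridiagonal matrix by a rotation. A rotation does not preserve the sign constraints on the dual vector of KSVM. We instead hide the *set of support vectors*. The data are divided into $t+2$ blocks, and each product exposes the support vectors of at most one further block. The blocks interact through the following matrix.

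**Lemma 1.** *For every $t\ge0$ and $\omega\ge1$, there are a symmetric tridiagonal matrix $0\preceq J\preceq I$ and a unit vector $a$ with positive entries, both indexed by $0,\dots,t+1$, such that*

$$
\Big(J+\frac{\omega-1}2I\Big)a=\frac{\chi}{a_0}e_0-\frac{\phi}{a_{t+1}}e_{t+1}. \tag{9}
$$

In the next proposition, about a fraction $p$ of the dual coefficients are close to $b$, and the rest are close to $0$.

**Proposition 2.** *Fix $t\ge0$, $\omega\ge1$ and $p,\theta,\gamma\in(0,1)$. There is an $n_0$, depending only on these numbers, such that the following holds for $n\ge n_0$. Let $\epsilon,b,C>0$ and $\mu=(\omega-1)\epsilon/2$. Suppose that (4) holds and that*

$$
0\in\partial\mathcal L(1,1),\qquad -b\in C\,\partial\mathcal L(1-\mu b,1),\qquad b\big(p\mu+(1-p)\chi\epsilon\big)\le\theta. \tag{10}
$$

*Then every $t$-product approach has an $(\epsilon,(1+\gamma)b\sqrt{np})$-admissible instance with $n$ points on which, with probability at least $1-\gamma$,*

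$$
\|\hat f-f^*\|^2\ge(1-\gamma)\,\epsilon\phi\,b^2np(1-p).
$$

Together, the two propositions give the main result.

**Proposition 3 (Exact Minimax Error).** *Let $\mathcal L$ be the squared, squared hinge, hinge or absolute loss. For all $C,\epsilon,r>0$ and $t\ge0$,*

$$
\inf_{t\text{-product approaches}}\ \ \sup_{(\epsilon,r)\text{-admissible instances}}\mathbb E\|\hat f-f^*\|=\frac{r\sqrt\epsilon}{2\sqrt{U_t(\omega)U_{t+1}(\omega)}}.
$$

*The infimum is attained by CMA, which is deterministic and does not use $r$.*

*Proof.* Proposition 1 gives the upper bound. For the lower bound, take $p=\gamma$, $\theta=1/2$ and $b=r/((1+\gamma)\sqrt{np})$. Since $b\to0$ as $n\to\infty$, each of the four losses satisfies (10) for large $n$. By Proposition 2, every approach has an admissible instance on which its error is at least $\frac{1-\gamma}{1+\gamma}r\sqrt{\epsilon\phi}$ with probability at least $1-\gamma$. Let $\gamma\to0$. $\square$

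### D. Implications of the Exact Value

*First*, Proposition 3 identifies an optimal approach in the setting of [3]. Train once with the matrix $\widetilde K+\frac\epsilon2I$, obtain the dual vector $\alpha_0$, and return

$$
\frac{1}{2\omega+1}\widetilde X\alpha_0+\frac{2\omega}{2\omega+1}X\alpha_0 .
$$

For KSVM, this is one third of the LLA form plus two thirds of the GSA form. The optimal errors are

$$
r\sqrt{\epsilon/8}\quad\text{for KSVM},\qquad\qquad \frac{r\epsilon}{\sqrt{8\epsilon+16\mu}}\quad\text{for KRR}.
$$

So the exponents $1/4$ and $1/2$ of [3] can be raised to $1/2$ and $1$, and no further.

*Second*, extra products affect the two machines differently. For KRR, (1) is asymptotic to $r\sqrt\mu\,(\epsilon/4\mu)^{t+1}$ as $\epsilon/\mu\to0$, so each product gains a full power of $\epsilon$. For KSVM it equals $r\sqrt\epsilon/(2\sqrt{(t+1)(t+2)})$, so no fixed number of products changes the exponent.

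*Third*, for KSVM the parameter $r$ can be removed at the cost of one product.

**Corollary 1.** *For KSVM with $n$ points and $\|E\|_2\le\epsilon$, let*

$$
D_t=\frac{\epsilon}{64\,n\lambda^2(t+1)(t+2)}.
$$

*Some deterministic $(t+1)$-product approach always has $\|\hat f-f^*\|^2\le D_t$. Conversely, let $\gamma\in(0,1)$, $n\ge n_0(t,\gamma)$ and $\epsilon\le8(t+1)n\lambda$. Then every $t$-product approach has an instance on which $\|\hat f-f^*\|^2\ge(1-\gamma)D_t$ with probability at least $1-\gamma$.*

*Proof.* Note that $D_t=\epsilon\phi\,C^2n/4$. Put $\alpha^c=Cy/2$. Since $0\le y_i\alpha_i^*\le C$, we have $\|\alpha^*-\alpha^c\|^2\le C^2n/4$. Spend one product on $K\alpha^c$. The vector $\alpha^*-\alpha^c$ satisfies (3) for the convex function $z\mapsto F(z+K\alpha^c)+\langle\alpha^c,z\rangle$. Run CMA on this function, add $X\alpha^c$ to the output, and apply Proposition 1.

For the converse, apply Proposition 2 with $\omega=1$, $p=1/2$ and $b=C$. The assumption gives $C\epsilon\le4(t+1)$, so (10) holds with $\theta=2(t+1)\chi=(2t+3)/(2t+4)$. $\square$

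*Finally*, the lower bound does not rely on landmarks outside the data.

**Corollary 2.** *For KRR and KSVM, Proposition 3 remains true if the instances are restricted to the standard Nyström method, with landmarks that are training points and form at most any prescribed positive fraction of the data. The approach may also be given the landmark columns of $K$.*

## IV. Examples

One training point is enough to separate the existing approaches from the optimum. Let $x_1=(\sqrt\kappa,\sqrt\epsilon)$, $B=(e_1)$ and $r=\alpha^*>0$. By (5),

$$
\|f^{\rm LLA}-f^*\|^2=\kappa(\hat\alpha-r)^2+\epsilon r^2,\qquad \|f^{\rm GSA}-f^*\|^2=(\kappa+\epsilon)(\hat\alpha-r)^2 .
$$

For KRR, take $\kappa=\mu$ and $y_1=r(\epsilon+2\mu)$. Then $\hat\alpha-r=r\epsilon/(2\mu)$. For KSVM, take $\kappa=1/C$ and $y_1=1$. Then $r=1/(\epsilon+1/C)$ and $\hat\alpha=C$, so $\hat\alpha-r=rC\epsilon$. Table I lists the results.

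**Table I.** Squared error on these examples, divided by the squared minimax error for $t=0$.

| Approach | KRR | KSVM |
|---|---|---|
| LLA | $12+16\mu/\epsilon+2\epsilon/\mu$ | $8(1+C\epsilon)$ |
| GSA | $2(1+\epsilon/\mu)(2+\epsilon/\mu)$ | $8C\epsilon(1+C\epsilon)$ |
| CMA | at most $1$ | at most $1$ |

All four ratios for LLA and GSA are unbounded. Neither approach dominates the other, since in both examples GSA is better exactly when $C\epsilon<1$.

## V. Conclusion

For KRR and KSVM, (1) is the best error bound obtainable in terms of $\|K-\widetilde K\|_2$ and the norm of the dual coefficients. CMA attains it for every convex loss. Our lower bounds are worst-case over kernels and landmarks, and they assume that further access to $K$ is through products. They do not rule out better bounds for a particular kernel or sampling strategy.

## Appendix A: Proof of Proposition 1

Put $\delta_k=\alpha_k-\alpha^*$ and $d_k=s_k-U_k\alpha^*$. Then $d_{-1}=0$, $d_0=-\alpha^*$ and $d_{k+1}-d_{k-1}=2c_k\delta_k$. Since $0\preceq E\preceq\epsilon I$, we may define

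$$
\begin{aligned}
\Psi_k&=\|d_k+d_{k-1}\|_E^2+\|d_k-d_{k-1}\|_{\epsilon I-E}^2\\
&=\epsilon\|d_k\|^2+\epsilon\|d_{k-1}\|^2-2\langle d_k,(\epsilon I-2E)d_{k-1}\rangle .
\end{aligned}
$$

We have $\Psi_0=\epsilon\|\alpha^*\|^2$ and

$$
\begin{aligned}
\Psi_{k+1}-\Psi_k&=\big\langle d_{k+1}-d_{k-1},\ \epsilon(d_{k+1}+d_{k-1})-2(\epsilon I-2E)d_k\big\rangle\\
&=2c_k\big\langle\delta_k,\ 2\epsilon c_k\delta_k+4Ed_k-2\epsilon(d_k-d_{k-1})\big\rangle .
\end{aligned} \tag{11}
$$

Let $\Delta_k=(\widetilde K+\sigma_kI)\alpha_k+o_k-K\alpha^*$. By (3), (4) and Step 2,

$$
\langle\delta_k,\Delta_k+\mu\delta_k\rangle\le0 .
$$

Substitute $\alpha_k=\delta_k+\alpha^*$ and $s_j=d_j+U_j\alpha^*$ into $\Delta_k$. The terms in $\alpha^*$ cancel by the choice of $\sigma_k$, leaving

$$
\Delta_k=(\widetilde K+\sigma_kI)\delta_k+\frac1{U_k}\Big[Ed_k-\frac\epsilon2(d_k-d_{k-1})\Big].
$$

By (6), $\sigma_k+\mu=\epsilon c_k/(2U_k)$. Hence (11) becomes

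$$
\Psi_{k+1}-\Psi_k=8c_kU_k\big\langle\delta_k,\ \Delta_k+\mu\delta_k-\widetilde K\delta_k\big\rangle\le-8c_kU_k\|\delta_k\|_{\widetilde K}^2 .
$$

The positive numbers $2c_kU_k=U_kU_{k+1}-U_{k-1}U_k$, for $0\le k\le t$, sum to $U_tU_{t+1}$. Summing over $k$ and using Jensen's inequality gives

$$
\Psi_{t+1}+4U_tU_{t+1}\|\bar\alpha-\alpha^*\|_{\widetilde K}^2\le\epsilon\|\alpha^*\|^2 .
$$

Moreover, $\Psi_{t+1}\ge\|d_{t+1}+d_t\|_E^2=(U_t+U_{t+1})^2\|\beta-\alpha^*\|_E^2$. This proves (8). The last claim follows from (5) and $(U_t+U_{t+1})^2\ge4U_tU_{t+1}$. $\square$

## Appendix B: Proof of Lemma 1

Let $g_j=1/(U_j^2-U_{j-1}^2)$, so that $g_0=1$. For $0\le k\le t$, define

$$
\ell_k=\sqrt{U_kg_k/c_k},\qquad \rho_k=\sqrt{U_kg_{k+1}/c_k}.
$$

Since $\ell_k^2(U_k^2-U_{k-1}^2)=\rho_k^2(U_{k+1}^2-U_k^2)$, the vectors $(\ell_k,\rho_k)$ and $(U_{k-1}\ell_k,U_{k+1}\rho_k)/U_k$ have equal length. Let $R_k$ be the reflection of $\mathbb R^2$ that exchanges them. By (6),

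$$
(\omega I-R_k)\binom{\ell_k}{\rho_k}=\frac{c_k}{U_k}\binom{\ell_k}{-\rho_k}=\binom{g_k/\ell_k}{-g_{k+1}/\rho_k}.
$$

Put $\rho_{-1}=\ell_{t+1}=0$ and $\hat a_j=(\ell_j^2+\rho_{j-1}^2)^{1/2}$. Define $S_k:\mathbb R^{t+2}\to\mathbb R^2$ and $J$ by

$$
S_kv=\Big(\frac{\ell_kv_k}{\hat a_k},\frac{\rho_kv_{k+1}}{\hat a_{k+1}}\Big),\qquad J=\frac12\sum_{k=0}^tS_k^T(I-R_k)S_k .
$$

The matrix $J$ is symmetric and tridiagonal. Since $\sum_kS_k^TS_k=I$ and $0\preceq(I-R_k)/2\preceq I$, we have $0\preceq J\preceq I$. Also $S_k\hat a=(\ell_k,\rho_k)$, so

$$
\Big(J+\frac{\omega-1}2I\Big)\hat a=\frac12\sum_{k=0}^t\Big(\frac{g_k}{\hat a_k}e_k-\frac{g_{k+1}}{\hat a_{k+1}}e_{k+1}\Big)=\frac{e_0}{2\hat a_0}-\frac{g_{t+1}e_{t+1}}{2\hat a_{t+1}} .
$$

It remains to normalize. By (6), $1/g_{k+1}=2c_kU_{k+1}-1$ and $1/g_k=2c_kU_{k-1}+1$. Therefore $g_k+g_{k+1}=2c_k(U_{k+1}g_{k+1}-U_{k-1}g_k)$, and

$$
\|\hat a\|^2=\sum_{k=0}^t\frac{U_k}{c_k}(g_k+g_{k+1})=2U_tU_{t+1}g_{t+1}.
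$$

Thus $g_{t+1}/(2\|\hat a\|^2)=\phi$ and $1/(2\|\hat a\|^2)=\chi$. The vector $a=\hat a/\|\hat a\|$ satisfies (9). $\square$

## Appendix C: Proof of Proposition 2

We construct a random instance. Below, $o(1)$ denotes a quantity whose norm tends to zero in probability as $n\to\infty$. The convergence is uniform in $\epsilon,b,C$, the loss and the approach.

### 1) The instance

For $\eta\in(0,1/2)$, put

$$
\epsilon'=(1-2\eta)\epsilon,\qquad \mu'=\mu+\eta\epsilon,\qquad \omega'=1+\frac{2\mu'}{\epsilon'}=\frac{\omega}{1-2\eta}.
$$

Let $J,a,\phi',\chi'$ be given by Lemma 1 and (7) at $\omega'$. By continuity, we can fix $\eta$, depending only on $t,\omega,p,\theta,\gamma$, so that

$$
\epsilon'\phi'\ge(1-\gamma/2)\epsilon\phi,\qquad b\big(p\mu'+(1-p)\chi'\epsilon'\big)\le\frac{1+\theta}2. \tag{12}
$$

Partition $\{1,\dots,n\}$ into blocks $N_0,\dots,N_{t+1}$ with $|N_j|=na_j^2+O(1)$. Let $\xi\in\{0,1\}^n$ have independent Bernoulli$(p)$ entries, and let $\xi^j$ be its restriction to $N_j$. Let $v_j$ equal $(\xi-p\mathbf 1)/(a_j\sqrt{np(1-p)})$ on $N_j$ and zero elsewhere. With $V=(v_0,\dots,v_{t+1})$ and $\varrho=b\sqrt{np(1-p)}$, the intended dual vector is

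$$
\alpha^\circ:=b\xi=bp\mathbf 1+\varrho Va .
$$

The law of large numbers gives $V^TV=I+o(1)$ and $V^T\mathbf 1=o(\sqrt n)$. Hence $V^T\alpha^\circ=\varrho(a+o(1))$.

Define

$$
h=(1-\mu'bp)\mathbf 1-\frac{\varrho\epsilon'\chi'}{a_0}v_0,\qquad \nu=h^T\alpha^\circ .
$$

By (12),

$$
\frac{\nu}{bpn}=1-b\big(p\mu'+(1-p)\chi'\epsilon'\big)+o(1)\ge\frac{1-\theta}2+o(1). \tag{13}
$$

Let $m=|N_{t+1}|$. Let the columns of $Q\in\mathbb R^{n\times(m-1)}$ be an orthonormal basis of the vectors that are supported on $N_{t+1}$ and sum to zero. Then

$$
Q^T\alpha^\circ=\varrho a_{t+1}Q^Tv_{t+1},\qquad QQ^Tv_{t+1}=v_{t+1}+o(1).
$$

Let $W$ be drawn from the Gaussian orthogonal ensemble, independently of $\xi$, with variance $1/n$ off the diagonal and $2/n$ on it. Set

$$
G=\begin{pmatrix}\sqrt{\epsilon'\phi'}\,Q^T/a_{t+1}\\ h^T/\sqrt\nu\end{pmatrix},\qquad E=\epsilon'VJV^T+\eta\epsilon I+\frac{\epsilon}{\log n}W .
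$$

It is standard that $\|W\|_2\le3$ with probability tending to one. So, with probability tending to one,

$$
\nu>0\qquad\text{and}\qquad \tfrac12\eta\epsilon I\preceq E\preceq\epsilon I .
$$

On this event, take $\mathcal H=\mathbb R^m\oplus\mathbb R^n$, $x_i=(Ge_i,E^{1/2}e_i)$ and $y=\mathbf 1$. Let $B$ be the standard basis of $\mathbb R^m$. This instance has Nyström features $G$ and Gram matrix $K=G^TG+E$.

### 2) The exact solution

Using the relations above and then (9),

$$
\begin{aligned}
(K+\mu I)\alpha^\circ&=h+\mu'bp\mathbf 1+\varrho\epsilon'V\Big[\Big(J+\frac{\omega'-1}2I\Big)a+\frac{\phi'}{a_{t+1}}e_{t+1}\Big]+o(\epsilon\varrho)\\
&=\mathbf 1+o(\epsilon\varrho).
\end{aligned}
$$

Every entry of $\alpha^\circ$ is $0$ or $b$, so (10) gives $-\alpha^\circ\in\partial F(\mathbf 1-\mu\alpha^\circ)$. Let $\delta=\alpha^*-\alpha^\circ$. Applying (4) to this inclusion and (3) yields

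$$
\|\delta\|_K^2+\mu\|\delta\|^2\le\big\langle\delta,\ \mathbf 1-(K+\mu I)\alpha^\circ\big\rangle\le\|\delta\|\cdot o(\epsilon\varrho).
$$

Since $K\succeq\frac12\eta\epsilon I$, we get $\|\delta\|=o(\varrho)$, and then $\|G\delta\|\le\|\delta\|_K=o(\varrho\sqrt\epsilon)$. Thus $\|\alpha^*\|=(1+o(1))b\sqrt{np}$, and the instance is admissible with probability tending to one. Moreover,

$$
B^Tf^*=G\alpha^*=\binom{\varrho\sqrt{\epsilon'\phi'}\,Q^Tv_{t+1}}{\sqrt\nu}+o(\varrho\sqrt\epsilon). \tag{14}
$$

### 3) The last block stays hidden

Fix a deterministic approach, extended arbitrarily to inputs on which it is undefined. Give it $Z_0=(\xi^0,\mathbf 1^T\xi)$. This determines $h$, $\nu$ and $G$, so a product with $K$ is equivalent to a product with $E$.

We may assume that the approach makes exactly $t$ queries $q_1,\dots,q_t$ and that they are orthonormal. Let $\Pi_k$ project onto $\{q_1,\dots,q_k\}^\perp$. Because $E$ is symmetric, $(I-\Pi_k)Eq_{k+1}$ is determined by earlier answers. So the new part of the answer is $Y_{k+1}=\Pi_kEq_{k+1}$. Write $Z_k=(Z_0,Y_1,\dots,Y_k)$.

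The next lemma follows Simchowitz, El Alaoui and Recht [17] in masking a planted matrix by Gaussian noise. It follows Price and Woodruff [18] in bounding mutual information round by round.

**Lemma 2.** *Every unit vector $q$ determined by $Z_t$ satisfies $\mathbb E\langle q,v_{t+1}\rangle^2=O\big((\log n)^{2t+1}/n\big)$.*

*Proof.* The constants $A_1,A_2$ below depend only on $t$, $p$ and $a$. Consider the conditional mutual information

$$
\iota_k=\mathrm I(\xi^{>k};Z_k\mid\xi^{\le k}).
$$

Since $\mathbf 1^T\xi$ takes $n+1$ values, $\iota_0\le\log(n+1)$. The blocks are independent, so $\mathrm I(\xi^j;Z_k)\le\iota_k$ for $j>k$.

For a fixed unit vector $q$, Hoeffding's inequality gives $\mathbb E\exp(n\langle q,v_j\rangle^2/A_1)\le e$. Apply the Donsker–Varadhan inequality $\mathbb E_Pg\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^g$, with $P$ the joint law of $(\xi^j,Z_k)$ and $P'$ the product of its marginals. For every unit vector $q$ determined by $Z_k$, this gives

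$$
n\,\mathbb E\langle q,v_j\rangle^2\le A_1(\iota_k+1)\qquad(j>k). \tag{15}
$$

Now let $k<t$. Conditionally on $(\xi,Z_k)$, the compression of $W$ to the range of $\Pi_k$ is again a Gaussian orthogonal matrix with the same entry variances. This follows by induction on $k$. By orthogonal invariance we may take the next query as the first basis vector, and its answer then reveals only the first row and column.

Hence $Y_{k+1}$ is conditionally Gaussian, with

$$
\text{mean }\ \Pi_k(\epsilon'VJV^T+\eta\epsilon I)q_{k+1},\qquad \text{covariance }\ \frac{\epsilon^2}{n\log^2n}\big(\Pi_k+q_{k+1}q_{k+1}^T\big).
$$

Write $VJV^T=M'+M''$, where $M'$ collects the terms $J_{jl}v_jv_l^T$ with $j,l\le k+1$. Since $J$ is tridiagonal, every nonzero term of $M''$ has $j,l>k$. The norms $\|v_j\|$ are bounded by a constant, so (15) gives

$$
n\,\mathbb E\|M''q_{k+1}\|^2\le A_2(\iota_k+1).
$$

Replacing $VJV^T$ by $M'$ in the mean produces a Gaussian law that depends only on $(Z_k,\xi^{\le k+1})$. Conditional mutual information is at most the expected divergence from any such law. Therefore

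$$
\mathrm I(\xi^{>k+1};Y_{k+1}\mid Z_k,\xi^{\le k+1})\le\frac{n\log^2n}2\,\mathbb E\|M''q_{k+1}\|^2\le A_2(\iota_k+1)\log^2n .
$$

The chain rule gives $\mathrm I(\xi^{>k+1};Z_k\mid\xi^{\le k+1})\le\iota_k$. These two informations sum to $\iota_{k+1}$, so

$$
\iota_{k+1}+1\le(1+A_2\log^2n)(\iota_k+1).
$$

Thus $\iota_t=O((\log n)^{2t+1})$. Apply (15) with $k=t$ and $j=t+1$. $\square$

### 4) The error

The vector $B^T\hat f=w+G\beta$ is determined by $Z_t$. Let $\hat w$ consist of its first $m-1$ entries. Choose a unit vector $q$ in the range of $Q$, determined by $Z_t$, such that $Q\hat w$ is a multiple of $q$. By Lemma 2,

$$
\big\|\hat w-\varrho\sqrt{\epsilon'\phi'}\,Q^Tv_{t+1}\big\|^2\ge\varrho^2\epsilon'\phi'\big(\|Q^Tv_{t+1}\|^2-\langle q,v_{t+1}\rangle^2\big)=(1+o(1))\,\varrho^2\epsilon'\phi' .
$$

Combine this with (12) and (14). For $n\ge n_0$, with probability at least $1-\gamma$, the instance is admissible and $\|\hat f-f^*\|^2\ge(1-\gamma)\epsilon\phi\varrho^2$.

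The number $n_0$ does not depend on the approach. The same statement therefore holds for a randomized approach, by conditioning on its seed. By Fubini's theorem, some fixed $(\xi,W)$ makes this event hold with probability at least $1-\gamma$ over the seed. That pair is the required instance. $\square$

## Appendix D: Proof of Corollary 2

Only the lower bound needs proof. To the instance of Appendix C we append $m$ training points that span $\mathrm{span}(B)$, and we use them as the landmarks. Their coordinates and labels will depend only on $Z_0$. The landmark columns of $K$ are then determined by $Z_0$, and $E$ is only padded with zeros, so Lemma 2 still applies. It remains to control the changes in $f^*$ and $\alpha^*$. Comparing the objective with its value at $f=0$ gives $\|f^*\|\le R:=\sqrt{2Cn}$.

For KSVM, append the points $2u_m/\sqrt\nu+u_j/(2R)$, $1\le j\le m$, with label $1$. By (10), $b\epsilon$ is bounded, so (13) gives $\varrho^2\epsilon=O(\nu)$. Then (14) gives $\langle f^*,u_m\rangle=(1+o(1))\sqrt\nu$. Each new point thus has margin at least $3/2+o(1)$. With probability tending to one, $f^*$ is unchanged, and $\alpha^*$ padded with zeros is a dual vector.

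For KRR, append the points $\tau u_j$ with label $0$. This adds $C\tau^2\|B^Tf\|^2$ to the objective. By strong convexity, the minimizer moves by at most $2C\tau^2R$. The dual vector is $2C$ times the vector of residuals. Its old entries therefore move by at most $4C^2\tau^2R(\|\widetilde K\|_2+\epsilon)^{1/2}$ in norm, and its new entries have norm at most $2C\tau R$. Choose $\tau>0$, depending on $Z_0$, so small that $f^*$ changes by $o(\varrho\sqrt\epsilon)$ and $\alpha^*$ by $o(\varrho)$.

Finally, to make the landmarks at most a fraction $1/d$ of the data, carry out this construction with parameters $(dC,\ \epsilon/d,\ r\sqrt d)$ and repeat every training point $d$ times. With penalty $C$, the resulting instance is $(\epsilon,r)$-admissible and has the same solution. One product with its Gram matrix can be simulated by one product with the original matrix. The quantities $\omega$ and $r^2\epsilon$ are unchanged, and hence so is (1). $\square$
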